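\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Duality-Gap Bound for\\ Extensive-Form Games with Stochastic Action Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an extensive-form game with stochastic action sets (EFGSAS), only a random subset of the actions can be played at each information set. For the two-player zero-sum case, Schwarz, Li, Sim and Ling gave a two-stage algorithm that returns one weight per action. Their main theorem states that after $T$ rounds of each stage, the duality gap satisfies $\gamma^2\le O(1/(p\sqrt T))$ with probability at least $1-p$. We give a short, self-contained proof of this theorem for the same algorithm and parameters. A deterministic identity reduces the problem to one information set, where both stages are analyzed with the same log-sum-exp inequality and second moments. No regret bound is imported. A separate addition to the proof sharpens the guarantee to $\gamma\le O((\log T+1/p)/\sqrt T)$.
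\end{abstract}

\section{Introduction}
Extensive-form games (EFGs) describe players who act in sequence with partial information. In some games the available moves are themselves random: a road may be closed, or a dice roll may restrict which pieces can move. \citet{efgsas} model this by extensive-form games with stochastic action sets (EFGSAS), in which a player who reaches an information set (infoset) is offered a random subset of its actions. A strategy must then respond to exponentially many possible subsets.

Their method for two-player zero-sum EFGSAS avoids listing these responses. The first stage, CAT-CFR, runs a regret minimizer at every infoset. The second stage, robust stochastic approximation (RSA), fits a \emph{compact vector} of action weights to the average play of the first. Their main theorem \citep[Theorem~5.5]{efgsas} bounds the duality gap of the result.

The original proof follows three strategy profiles: the average of the \emph{expected} iterates, the average of the \emph{sampled} iterates, and the output. It shows that the first is nearly an equilibrium, using a ranking-regret theorem from a companion paper \citep{gsas}, and then carries this conclusion over to the output.

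\paragraph{Our contributions.}
We prove the full theorem (Theorem~\ref{thm:main}) from four short lemmas. The simplification comes from three changes.
\begin{enumerate}
\item \emph{Regret is measured on the sampled iterates.} These are ordinary profiles of the base game, and the algorithm's feedback is their exact counterfactual payoff. One identity, used twice, then bounds the gap for every outcome of the sampling. We no longer need the expected sequence-form iterates, unbiasedness of the feedback, rankings, convexity of the implementable sequence-form set, or an error estimate for ratios of sequence weights.
\item \emph{Second moments suffice for the regret.} No comparator can play an action more often than it is available, and this cancels the variance of the loss estimates. A direct calculation therefore replaces the imported regret theorem, which rests on exponential moments.
\item \emph{RSA needs one telescoping sum and one trial step.} The trial step reuses the inequality from the regret bound. This replaces the induction on distances, the Hessian and cocoercivity bounds, and the separate estimate of the regularization bias in \citet[Lemma~D.4]{efgsas}.
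\end{enumerate}
\citet{efgsas} also ask whether the quadratic loss in their bound can be reduced. Theorem~\ref{thm:sharp} shows that their algorithm already avoids it, up to a logarithm. That result is not used in the proof of Theorem~\ref{thm:main}.

\section{Related Work}
\paragraph{Games with stochastic action sets.}
The model, the algorithm and Theorem~\ref{thm:main} are due to \citet{efgsas}, who build on the normal-form case \citep{gsas}. Theirs is the only earlier proof we know. From it we keep the potential $\Phi$ and its lower bound, the regularized objective $F$, the observation that a rescaled RSA iterate stays in the simplex, and the weighting of local errors by reach probabilities. We prove everything we use about them.

\paragraph{Regret decomposition in EFGs.}
Identity~\eqref{eq:tree} is the standard decomposition behind counterfactual regret minimization \citep{zinkevich}. It is a form of the performance difference lemma of \citet{kakade}; see also \citet{bai}.

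\paragraph{Sleeping bandits.}
The loss estimator of CAT-CFR combines ideas of \citet{neuvalko}, \citet{kocak} and \citet{neubartok}. Our regret calculation is the usual potential argument for exponential weights \citep{auer}, averaged over the available set. Such averaging, and the cancellation of importance weights against the learner's own probabilities, are familiar in this literature \citep{kanade,neuvalko,saha}.

\paragraph{Stochastic approximation.}
The telescoping sum~\eqref{eq:telescope} is due to \citet{lsb}, who proposed it with a different average as a simpler alternative to the suffix averaging of \citet{rakhlin}. Its terms are non-negative, so it controls the suffix average too. For Theorem~\ref{thm:sharp} we follow the plan of \citet[Proposition~7]{bach}, which builds on \citet{polyak}, with convexity of the exponential in place of self-concordance. The last step of that proof is modeled on logarithmic norm bounds for matrix scaling and maximum-entropy problems \citep{cohen,straszak}.

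\section{Preliminaries}\label{sec:prelim}
\paragraph{Notation.}
We write $\Delta(A)$ for the distributions on $A$, $\|\cdot\|$ for the Euclidean norm, and $[x]^+=\max\{x,0\}$. Squares of vectors and inequalities between vectors are coordinatewise. Given a filtration $(\calF_t)$, let $\E_t=\E[\,\cdot\mid\calF_t]$. If each random vector $X_t$ is $\calF_{t+1}$-measurable, with $\|\E_tX_t\|\le\epsilon$ and $\E_t\|X_t\|^2\le c_t$ for constants $\epsilon,c_t$, then
\begin{equation}\label{eq:sum}
\E\Big\|\sum_{t=1}^TX_t\Big\|\le\epsilon T+\Big(\sum_{t=1}^Tc_t\Big)^{1/2},
\end{equation}
because the differences $X_t-\E_tX_t$ are orthogonal in $L^2$.

\paragraph{Extensive-form games.}
The \emph{base game} is a finite two-player zero-sum EFG with perfect recall, possibly with chance moves, and with payoffs in $[-1,1]$. Player $i$ has infosets $\calI_i$, and $\calI=\calI_1\cup\calI_2$. Infoset $I$ has action set $A_I$ of size $n_I$. Put $N_i=\sum_{I\in\calI_i}n_I$ and $N=N_1+N_2$, so that player $i$ has $N_i+1$ sequences.

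A \emph{profile} $\beta=(\beta_1,\beta_2)$ assigns some $\beta_I\in\Delta(A_I)$ to each infoset, and gives player $i$ the expected payoff $U_i(\beta)$. For $I\in\calI_i$, let $r_I(\beta)$ be the product of player $i$'s own action probabilities on the way to $I$. The \emph{sequence form} of $\beta_i$ has entries $r_I(\beta)\beta_I(a)$, together with an entry $1$ for the empty sequence. Payoffs are bilinear in the sequence forms \citep{stengel}.

Under $\beta$, let $V_i(h)$ be player $i$'s expected payoff starting from node $h$. Let $P_{-i}(h)$ be the product of the chance and opponent probabilities on the way to $h$. Writing $ha$ for the child of $h$ along $a$, the \emph{counterfactual payoff} at $I\in\calI_i$ is
\[
v_I(\beta)(a)=\sum_{h\in I}P_{-i}(h)V_i(ha).
\]
By perfect recall no play meets $I$ twice, so \emph{neither $r_I(\beta)$ nor $v_I(\beta)$ depends on $\beta_I$}. Also, $\sum_{h\in I}P_{-i}(h)$ is the probability of meeting $I$ when player $i$ always takes the actions leading to it. Hence $\|v_I(\beta)\|_\infty\le1$.

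\paragraph{Stochastic action sets.}
On reaching $I$, its owner privately observes a nonempty set $S\subseteq A_I$ drawn from a distribution $\rho_I$, and must play in $S$. As in \citet[Assumption~4.2]{efgsas}, these sets are independent across infosets and do not affect terminal payoffs. A rule at $I$ chooses some $\pi_S\in\Delta(S)$ for each $S$, and its \emph{marginal} is $\E_{S\sim\rho_I}\pi_S$. The marginals form a compact convex set $M_I\subseteq\Delta(A_I)$, and
\begin{equation}\label{eq:avail}
\mu(a)\le q_I(a)\coloneqq\Pr_{S\sim\rho_I}[a\in S]\qquad\text{for all }\mu\in M_I.
\end{equation}
By independence, a choice of rules at all infosets earns the base-game payoff of its marginals. A profile $\mu$ is \emph{implementable} if $\mu_I\in M_I$ for all $I$. Its \emph{duality gap} is
\[
\gamma(\mu)=\max_{\nu\text{ implementable}}\big[U_1(\nu_1,\mu_2)+U_2(\mu_1,\nu_2)\big]\in[0,2].
\]
A vector $\theta\in\R^{A_I}$ of log-weights defines the rule and the marginal
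\[
b(S,\theta)(a)=\frac{\mathbf 1\{a\in S\}e^{\theta(a)}}{\sum_{a'\in S}e^{\theta(a')}},\qquad m_I(\theta)=\E_{S\sim\rho_I}b(S,\theta)\in M_I.
\]
We now restate the two stages of \citet{efgsas}, with the parameters of their theorem.

\paragraph{CAT-CFR.}
Set $\eta_I=\sqrt{\log n_I/(n_IT)}$ and $\psi_I^1=0$. In each round $t=1,\dots,T$, draw $S_I^t\sim\rho_I$ independently at every infoset, and put
\[
\beta_I^t=b(S_I^t,\psi_I^t),\qquad \ell_I^t=\tfrac12\big(1-v_I(\beta^t)\big)\in[0,1]^{A_I}.
\]
For each action $a$, run independent trials. A trial succeeds if a fresh sample from $\rho_I$ contains $a$, or if an independent coin of bias $\eta_I/(1+\eta_I)$ lands heads. The index $K_I^t(a)$ of the first success is thus geometric with parameter $(q_I(a)+\eta_I)/(1+\eta_I)$. Update
\[
\hat\ell_I^t(a)=\mathbf 1\{a\in S_I^t\}\,\ell_I^t(a)\,\frac{K_I^t(a)}{1+\eta_I},\qquad \psi_I^{t+1}=\psi_I^t-\eta_I\hat\ell_I^t.
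\]
The stage returns the profile $\tilde\mu$ whose sequence forms are the averages of those of $\beta^1,\dots,\beta^T$. That is,
\begin{equation}\label{eq:average}
\tilde r_I\coloneqq r_I(\tilde\mu)=\frac1T\sum_tr_I(\beta^t),\qquad \tilde r_I\tilde\mu_I=\frac1T\sum_tr_I(\beta^t)\beta_I^t,
\end{equation}
with $\tilde\mu_I$ uniform if $\tilde r_I=0$. Neither $\beta^t$ nor $\tilde\mu$ need be implementable.

\paragraph{RSA.}
Set $\lambda=T^{-1/2}$, $\alpha_t=2/(\lambda(t+1))$ and $\theta_I^1=0$. For $t=1,\dots,T$, draw fresh independent sets $\tilde S_I^t\sim\rho_I$ and update
\[
\theta_I^{t+1}=\theta_I^t+\alpha_tG_I^t,\qquad G_I^t=\tilde\mu_I-b(\tilde S_I^t,\theta_I^t)-\lambda\theta_I^t.
\]
With $s=\lfloor T/2\rfloor+1$, $H=\sum_{t=s}^T\alpha_t$ and $w_t=\alpha_t/H$, let $\tilde\theta_I=\sum_{t=s}^Tw_t\theta_I^t$. The returned compact vectors $\tilde W$ are the sequence forms of the profile $(b(A_I,\tilde\theta_I))_I$. They are played by renormalizing on the available set, which gives the rule $b(\cdot,\tilde\theta_I)$. So $\gamma(\tilde W)$ means $\gamma(\hat\mu)$, where $\hat\mu_I=m_I(\tilde\theta_I)$.

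\section{Reduction to a Single Infoset}\label{sec:reduction}
This section removes the game tree from the problem and introduces the potential shared by the two stages. The proofs are in Appendix~\ref{app:reduction}.

\subsection{Decomposing the Duality Gap}
Define the regret of the sampled iterates at $I$ by
\[
R_I=\Big[\max_{\nu\in M_I}\sum_{t=1}^T\ip{\beta_I^t-\nu}{\ell_I^t}\Big]^+.
\]

\begin{lemma}[Gap decomposition]\label{lem:gap}
For every outcome of the two stages,
\[
\gamma(\tilde W)\le\frac2T\sum_{I\in\calI}R_I+\sum_{I\in\calI}\tilde r_I\|\hat\mu_I-\tilde\mu_I\|_1.
\]
\end{lemma}

Each sum is the error of one stage. From here on we omit the subscript $I$ whenever a single infoset is fixed.

\subsection{A Common Potential}
At a fixed infoset, let
\[
\phi_S(\theta)=\log\sum_{a\in S}e^{\theta(a)},\qquad\Phi(\theta)=\E_{S\sim\rho}\,\phi_S(\theta).
\]
These functions are convex, and $\nabla\Phi=m$.

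\begin{lemma}[Potential bounds]\label{lem:potential}
For all $\mu\in M$ and $\theta,x\in\R^A$ with $x\le1$,
\begin{gather}
\ip{\mu}{\theta}\le\Phi(\theta)\le\log n+\ip{m(\theta)}{\theta},\label{eq:sandwich}\\
\Phi(\theta+x)\le\Phi(\theta)+\ip{m(\theta)}{x+x^2}.\label{eq:step}
\end{gather}
\end{lemma}

\section{Bounding the Duality Gap of Compact Vectors}\label{sec:bound}
We treat the two stages in turn and then combine them. The proofs are in Appendix~\ref{app:bound}.

\subsection{Regret Minimization on Sampled Iterates}
The first stage must have small regret, and it must hand RSA a target that is nearly implementable. Let $\delta_I=\min_{\mu\in M_I}\|\tilde\mu_I-\mu\|$.

\begin{lemma}[CAT-CFR]\label{lem:cfr}
At every infoset, $\E R\le7n\sqrt T$ and $\E[\tilde r\delta]\le1/\sqrt T$.
\end{lemma}

The ranking-regret bound of \citet{gsas} has the better factor $\sqrt{n\log n}$ in place of $n$. This makes no difference here, since \citet{efgsas} also weaken that factor to $n$ before using it.

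\subsection{Fitting Weights via Stochastic Approximation}
RSA is stochastic gradient descent on a regularized version of $\Phi$. If its output missed the target by much, one more step would lower the objective below its minimum.

\begin{lemma}[RSA]\label{lem:rsa}
At every infoset, conditionally on the first stage,
\[
\E\|\hat\mu-\tilde\mu\|^2\le\frac{96+2\log n}{\sqrt T}+3\delta.
\]
\end{lemma}

Inserting these estimates into Lemma~\ref{lem:gap} gives the main theorem.

\begin{theorem}[{\citealp[Theorem~5.5]{efgsas}}]\label{thm:main}
In a two-player zero-sum EFGSAS, let $\tilde W$ be the output of $T\ge1$ rounds of CAT-CFR followed by $T$ rounds of RSA. For every $p\in(0,1)$, with probability at least $1-p$,
\[
\gamma(\tilde W)^2\le\frac{C}{p\sqrt T},\qquad C=\sum_{i=1}^2N_i\sum_{I\in\calI_i}(254+4\log n_I).
\]
\end{theorem}

The constant $C$ is polynomial in the size of the base game and does not depend on the availability distributions. It has the same order as the explicit constant in the original proof, and is at most seven times as large.

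\subsection{A Sharper Rate}
For fixed $p$, Theorem~\ref{thm:main} gives a gap of order $T^{-1/4}$. A closer look at the RSA average nearly doubles the exponent.

\begin{theorem}\label{thm:sharp}
In the setting of Theorem~\ref{thm:main}, let $T\ge2$ and $p\in(0,1)$. With probability at least $1-p$,
\[
\gamma(\tilde W)\le\frac{N^2\log T+71N/p}{\sqrt T}.
\]
\end{theorem}

\section{Discussion and Future Work}
Once regret is measured on the sampled iterates, the guarantee of \citet{efgsas} follows from one identity on the tree and one potential at each infoset. Two questions remain. First, we use only Markov's inequality, and it would be useful to have logarithmic dependence on $1/p$. Second, the term $N^2\log T$ in Theorem~\ref{thm:sharp} comes entirely from the bias of the regularizer, so a different second stage might reduce it.

\appendix
\section*{Appendix}
Appendices~\ref{app:gap} to~\ref{app:main} contain the whole proof of Theorem~\ref{thm:main}. Appendix~\ref{app:sharp} proves the sharper rate.

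\section{Omitted Proofs from Section~\ref{sec:reduction}}\label{app:reduction}
\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}
\begin{proof}
Any two base-game profiles $\beta,\nu$ satisfy
\begin{equation}\label{eq:tree}
U_i(\nu_i,\beta_{-i})-U_i(\beta)=\sum_{I\in\calI_i}r_I(\nu)\ip{\nu_I-\beta_I}{v_I(\beta)}.
\end{equation}
To see this, compute $V_i$ under $\beta$ and add up its increments along a play of $(\nu_i,\beta_{-i})$. The expected total is the left side. Moves of chance and of the opponent have mean increment zero. A node $h\in I\in\calI_i$ is visited with probability $r_I(\nu)P_{-i}(h)$, and the mean increment there is $\sum_a(\nu_I(a)-\beta_I(a))V_i(ha)$. Summing over $h$ gives the right side.

Now let $\nu$ be implementable. Bilinearity, the relation $U_1+U_2=0$ and \eqref{eq:tree} give
\[
\sum_iU_i(\nu_i,\tilde\mu_{-i})
=\frac1T\sum_{t,i}\big[U_i(\nu_i,\beta^t_{-i})-U_i(\beta^t)\big]
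=\frac2T\sum_{I}r_I(\nu)\sum_t\ip{\beta_I^t-\nu_I}{\ell_I^t}
\le\frac2T\sum_IR_I.
\]
When player $i$ switches from $\tilde\mu_i$ to $\hat\mu_i$, an opponent playing $\nu_{-i}$ gains
\[
U_i(\tilde\mu_i,\nu_{-i})-U_i(\hat\mu_i,\nu_{-i})\le\sum_{I\in\calI_i}\tilde r_I\|\tilde\mu_I-\hat\mu_I\|_1,
\]
by \eqref{eq:tree} and $\|v_I\|_\infty\le1$. Add these gains for $i=1,2$ to the previous display and maximize over $\nu$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:potential}}
\begin{proof}
Since $\mu$ is a marginal, $\ip\mu\theta\le\E_S\max_{a\in S}\theta(a)\le\Phi(\theta)$. By convexity, $\Phi(\theta)-\ip{m(\theta)}\theta\le\Phi(0)\le\log n$. This proves \eqref{eq:sandwich}. For \eqref{eq:step}, use $\log y\le y-1$, and $e^z-1\le z+z^2$ for $z\le1$:
\[
\Phi(\theta+x)-\Phi(\theta)=\E_S\log\sum_ab(S,\theta)(a)e^{x(a)}\le\ip{m(\theta)}{x+x^2}.\qedhere
\]
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:bound}}\label{app:bound}
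\subsection{Proof of Lemma~\ref{lem:cfr}}
\begin{proof}
If $n=1$ then $R=\delta=0$, so let $n\ge2$. Let $\calF_t$ be generated by all rounds before $t$, together with the sets drawn in round $t$ at the \emph{other} infosets. Since $v_I$ and $r_I$ do not depend on $\beta_I$, the quantities $\ell^t$, $r^t\coloneqq r_I(\beta^t)$ and $m^t\coloneqq m(\psi^t)$ are $\calF_t$-measurable. The set $S^t$ and the count $K^t(a)$ are independent of each other and of $\calF_t$. A geometric variable with parameter $z$ has mean $1/z$ and second moment at most $2/z^2$. Therefore
\begin{equation}\label{eq:moments}
\E_t\beta^t=m^t,\qquad
q(a)\big|\E_t\hat\ell^t(a)-\ell^t(a)\big|=\frac{q(a)\,\eta\,\ell^t(a)}{q(a)+\eta}\le\eta,\qquad
q(a)\,\E_t\big[\hat\ell^t(a)^2\big]\le\frac{2q(a)^2}{(q(a)+\eta)^2}\le2.
\end{equation}

\emph{Regret.} Let $\nu\in M$. Use \eqref{eq:sandwich} and sum \eqref{eq:step} along the updates of $\psi$:
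\[
-\eta\sum_t\ip{\nu}{\hat\ell^t}\le\Phi(\psi^{T+1})\le\log n+\sum_t\ip{m^t}{-\eta\hat\ell^t+\eta^2(\hat\ell^t)^2}.
\]
This bounds $\sum_t\ip{m^t-\nu}{\hat\ell^t}$. To pass to the true losses, put
\[
X_t(a)=\beta^t(a)\ell^t(a)-m^t(a)\hat\ell^t(a),\qquad Y_t(a)=q(a)\big(\hat\ell^t(a)-\ell^t(a)\big).
\]
We have $\ip{\beta^t-\nu}{\ell^t}=\ip{m^t-\nu}{\hat\ell^t}+\sum_aX_t(a)+\ip{\nu}{\hat\ell^t-\ell^t}$, and $m^t,\nu\le q$ by \eqref{eq:avail}. Hence
\[
R\le\frac{\log n}{\eta}+\eta\sum_t\ip{q}{(\hat\ell^t)^2}+\sum_a\Big|\sum_tX_t(a)\Big|+\sum_a\Big|\sum_tY_t(a)\Big|.
\]
By \eqref{eq:moments}, each of $X_t(a)$ and $Y_t(a)$ has conditional mean at most $\eta$ in absolute value. Each is a difference of two non-negative terms, so its conditional second moment is at most $1+2$. Now \eqref{eq:sum} and $\log n\le n/e$ give
\[
\E R\le\frac{\log n}\eta+2\eta nT+2n\big(\eta T+\sqrt{3T}\big)=5\sqrt{nT\log n}+2n\sqrt{3T}\le7n\sqrt T.
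\]

\emph{Distance to $M$.} As $M$ is convex, $\frac1T\sum_tr^tm^t=\tilde r\mu$ for some $\mu\in M$. By \eqref{eq:average},
\[
\tilde r\delta\le\|\tilde r\tilde\mu-\tilde r\mu\|=\frac1T\Big\|\sum_tr^t(\beta^t-m^t)\Big\|.
\]
The summands have conditional mean zero and conditional second moment at most $\E_t\|\beta^t\|^2\le1$. So \eqref{eq:sum} gives $\E[\tilde r\delta]\le1/\sqrt T$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rsa}}\label{app:rsa}
\begin{proof}
Condition on the first stage and write $b^t=b(\tilde S^t,\theta^t)$. The vectors $y^t=\tilde\mu-\lambda\theta^t$ satisfy $y^1=\tilde\mu$ and $y^{t+1}=\frac{t-1}{t+1}y^t+\frac2{t+1}b^t$, so they lie in $\Delta(A)$. Thus $\lambda\theta^t=\tilde\mu-y^t$ and $G^t=y^t-b^t$ have norm at most $\sqrt2$, and so does the average $\lambda\tilde\theta$.

\emph{Telescoping.} The function $F(\theta)=\Phi(\theta)-\ip{\tilde\mu}\theta+\frac\lambda2\|\theta\|^2$ is $\lambda$-strongly convex, and $\E[G^t\mid\theta^t]=-\nabla F(\theta^t)$. Let $\theta^*$ be its minimizer, $D_t=\E\|\theta^t-\theta^*\|^2$ and $e_t=\E F(\theta^t)-F(\theta^*)\ge0$. Expanding the square and using strong convexity,
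\[
D_{t+1}\le D_t-2\alpha_t\E\ip{\nabla F(\theta^t)}{\theta^t-\theta^*}+2\alpha_t^2\le\tfrac{t-1}{t+1}D_t-2\alpha_te_t+2\alpha_t^2.
\]
Multiply by $t(t+1)$ and sum. Since $\lambda^{-2}=T$, we get for $1\le\tau\le T$
\begin{equation}\label{eq:telescope}
\tau(\tau+1)D_{\tau+1}+\frac4\lambda\sum_{t=1}^\tau te_t\le8\tau T.
\end{equation}
The suffix $s\le t\le T$ has at least $T/2$ terms, and its step sizes differ by a factor of at most $2$. So $w_t\le4/T\le8t/T^2$. Convexity and \eqref{eq:telescope} with $\tau=T$ yield
\begin{equation}\label{eq:objective}
\E F(\tilde\theta)-F(\theta^*)\le\sum_{t=s}^Tw_te_t\le16\lambda.
\end{equation}

\emph{A trial step.} Let $g=\hat\mu-\tilde\mu=m(\tilde\theta)-\tilde\mu$. Apply \eqref{eq:step} with $x=-g/3$, and use $\ip{\hat\mu}{g^2}\le\|g\|^2$:
\[
F(\theta^*)\le F(\tilde\theta-g/3)\le F(\tilde\theta)-\Big(\frac13-\frac19-\frac\lambda{18}\Big)\|g\|^2-\frac\lambda3\ip{g}{\tilde\theta}.
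\]
The coefficient in parentheses is at least $1/6$, because $\lambda\le1$. Let $\mu$ be the point of $M$ nearest to $\tilde\mu$. By \eqref{eq:sandwich},
\[
-\lambda\ip g{\tilde\theta}=\lambda\ip{\mu-m(\tilde\theta)}{\tilde\theta}+\ip{\tilde\mu-\mu}{\lambda\tilde\theta}\le\lambda\log n+\sqrt2\,\delta.
\]
Therefore $\|g\|^2\le6\big(F(\tilde\theta)-F(\theta^*)\big)+2\lambda\log n+3\delta$. Take expectations and use \eqref{eq:objective}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Write $\gamma=\gamma(\tilde W)$. Lemma~\ref{lem:gap} states that $\gamma\le Q+E_1+E_2$, where
\[
Q=\frac2T\sum_{I\in\calI}R_I,\qquad E_i=\sum_{I\in\calI_i}\tilde r_I\|\hat\mu_I-\tilde\mu_I\|_1.
\]
Lemma~\ref{lem:cfr} gives $\E Q\le14N/\sqrt T$. By Cauchy--Schwarz, Lemmas~\ref{lem:cfr} and~\ref{lem:rsa}, and $\tilde r_I^2\le\tilde r_I\le1$,
\[
\E E_i^2\le N_i\sum_{I\in\calI_i}\E\big[\tilde r_I^2\|\hat\mu_I-\tilde\mu_I\|^2\big]\le\frac{N_i}{\sqrt T}\sum_{I\in\calI_i}(99+2\log n_I).
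\]
Since $0\le\gamma\le2$, we have $\gamma^2\le2Q+\gamma(E_1+E_2)\le2Q+\frac12\gamma^2+E_1^2+E_2^2$. Thus
\[
\E\gamma^2\le4\E Q+2\E E_1^2+2\E E_2^2\le C/\sqrt T,
\]
and Markov's inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
\begin{proof}
Fix an infoset, condition on the first stage, and keep the notation of Appendix~\ref{app:rsa}. Sums over $t$ run from $s$ to $T$. We use twice that a vector with coordinate sum zero has $\ell_1$-norm equal to twice the sum of its positive coordinates.

\emph{Step 1: averaging nearly commutes with $m$.} Let $J_S=\sum_tw_t\phi_S(\theta^t)-\phi_S(\tilde\theta)\ge0$. For $a\in S$ we have $b(S,\theta)(a)=e^{\theta(a)-\phi_S(\theta)}$, so convexity of the exponential gives
\[
\sum_tw_t\,b(S,\theta^t)\ge e^{-J_S}\,b(S,\tilde\theta)\ge(1-J_S)\,b(S,\tilde\theta).
\]
Hence $\|b(S,\tilde\theta)-\sum_tw_tb(S,\theta^t)\|_1\le2J_S$. Because $F-\Phi$ is convex,
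\[
\E_SJ_S\le\sum_tw_tF(\theta^t)-F(\tilde\theta)\le\sum_tw_t\big(F(\theta^t)-F(\theta^*)\big).
\]
By \eqref{eq:objective}, it follows that $\E\|m(\tilde\theta)-\sum_tw_tm(\theta^t)\|_1\le32\lambda$.

\emph{Step 2: summing the updates.} The RSA updates give $\sum_tw_tG^t=(\theta^{T+1}-\theta^s)/H$, which rearranges to
\[
\sum_tw_tm(\theta^t)-\tilde\mu+\lambda\theta^*=\sum_tw_t\big(m(\theta^t)-b^t\big)-\frac{\theta^{T+1}-\theta^s}{H}-\lambda(\tilde\theta-\theta^*).
\]
We have $\sum_tw_t^2\le4/T$ and $H\ge T\alpha_T/2\ge1/(2\lambda)$. Since $s\ge2$, \eqref{eq:telescope} gives $D_t\le8T/t\le16$ for $s\le t\le T+1$. The three terms on the right therefore have expected Euclidean norms at most $2\lambda$ (by \eqref{eq:sum}), $16\lambda$ and $4\lambda$. Together with Step~1,
\[
\E\|g+\lambda\theta^*\|_1\le(32+22\sqrt n)\lambda\le54n\lambda.
\]

\emph{Step 3: the size of $\theta^*$.} Optimality gives $\lambda\theta^*=\tilde\mu-m(\theta^*)$. The coordinates of $\theta^*$ thus sum to zero, and at most $n-1$ of them are positive. Let $L=\frac12\log T$. One of the $n$ intervals $(kL,(k+1)L]$ with $0\le k<n$ contains no coordinate. Let $B$ be the possibly empty set of actions whose coordinates lie above this interval.

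If $S$ meets $B$, then $b(S,\theta^*)$ gives each action outside $B$ probability at most $e^{-L}=\lambda$. So, for the point $\mu\in M$ nearest to $\tilde\mu$,
\[
\sum_{a\in B}m(\theta^*)(a)\ge\Pr_{S\sim\rho}[S\cap B\ne\varnothing]-n\lambda\ge\sum_{a\in B}\mu(a)-n\lambda.
\]
It follows that $\lambda\sum_{a\in B}\theta^*(a)\le\frac12\|\tilde\mu-\mu\|_1+n\lambda$. The coordinates outside $B$ are at most $nL$, so
\[
\lambda\|\theta^*\|_1\le\sqrt n\,\delta+2n\lambda+n^2\lambda\log T.
\]

\emph{Conclusion.} By Step~3, $\tilde r\|g\|_1\le n^2\lambda\log T+Z$, where $Z=\|g+\lambda\theta^*\|_1+\sqrt n\,\tilde r\delta+2n\lambda$. Averaging over both stages, Step~2 and Lemma~\ref{lem:cfr} give $\E Z\le57n\lambda$. With $Q$ as in Appendix~\ref{app:main}, Lemma~\ref{lem:gap} now yields
\[
\gamma(\tilde W)\le N^2\lambda\log T+Q+\sum_{I\in\calI}Z_I.
\]
The variable $Q+\sum_IZ_I$ is non-negative and has mean at most $71N\lambda$. Markov's inequality gives the claim.
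\end{proof}

\end{document}
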